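\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{note}{Remark}
\newcommand{\CE}{C_{\mathrm{EH}}}
\newcommand{\CH}{C_{\mathrm{HM}}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Coded Gradient Aggregation With Many Edge Nodes: Only Reed--Solomon Codes Attain the Interior Corners of the Cost Tradeoff When $3\le s\le n_h-4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical learning, each edge node encodes its gradient with a client code and sends one symbol to each of $n_h$ helper nodes. Of these links, $s$ fail. The helpers compress what they receive so that a master can recover the sum of the gradients. Repetition, maximum-distance-separable (MDS), pyramid and layered codes have been proposed for trading the cost at the edge nodes against the cost at the helpers. We ask which client codes give the best tradeoff. The gradients lie in a fixed finite abelian group, recovery is exact, every map may be nonlinear, and the number of edge nodes tends to infinity. For $s\ge2$, the corners of the optimal tradeoff are the cost pairs $(n_h/a,n_h/b)$ with positive integers $a+b=n_h-s+1$. Our main result classifies the codes that attain a corner with $a,b\ge2$ when $3\le s\le n_h-4$. Up to renaming of symbols, they are exactly the $b/\gcd(a,b)$-fold interleaved Reed--Solomon codes over modules of commutative rings. Optimality alone thus forces additivity, commutativity and polynomial structure. For the same parameters, we show that a scalar linear MDS code that is not generalized Reed--Solomon pays, under linear aggregation, an explicit excess cost that is independent of the gradient length.
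\end{abstract}

\section{Introduction}

In federated learning the training data stay on the devices that produce them, and only gradients travel to the server. The devices have weak and unreliable links. Prakash \emph{et al.}~\cite{PrRPA} proposed placing helper nodes between the devices and the server. Each device protects its gradient with an erasure code, called the client code. The helpers combine the symbols of different devices before forwarding them. The resulting communication costs are $\CE$ from an edge node to the helpers and $\CH$ from the helpers to the master.

Progress on this problem has come mainly from changing the client code. Repetition codes and MDS codes are used in~\cite{PrRPA}. Sasidharan and Thomas~\cite{SaT} use pyramid codes to lower $\CH$ at the price of a larger $\CE$. Krishnan, Thomas and Sasidharan~\cite{KrTS} use layered vector codes with a parameter $\nu$, and obtain $\CE=(\nu+s)/\nu$ with $\CH\le\binom{\nu+s}{s}$. Secure variants are studied in~\cite{LiLDW,LuCKL}, the second of which lets the helpers communicate with one another. These works leave open how far a change of client code can go, and which codes reach the limit.

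In this paper we answer both questions for many edge nodes, at the interior corners of the tradeoff and for $3\le s\le n_h-4$. The limit is reached by Reed--Solomon (RS) codes and by no other code, linear or not. The closest earlier result we know is due to Mirandola and Z\'emor~\cite{MiZ}. They show that two scalar linear MDS codes of length $n$ and dimensions $a,b\ge2$, whose componentwise product has dimension $a+b-1\le n-2$, are RS codes. Their theorem starts from a field and two linear codes over it. Here the only given structure is the addition of gradients, and the rest has to be derived from the two costs. The next section sets up the problem and summarizes the results.

\section{Client Codes and Their Costs: Preliminaries}

\subsection{System Model}

We write $n=n_h$ and $[n]=\{1,\dots,n\}$. Edge node $i\in[n_e]$ holds a quantized gradient $g_i$ in a finite abelian group $V\ne0$, such as $\F_q^p$ or $(\mathbb Z/2^{32}\mathbb Z)^p$. Logarithms and entropies are to base $|V|$.

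A \emph{client code} is a list of arbitrary surjective maps $X_j:V\to\mathcal X_j$, $j\in[n]$, shared by all edge nodes. Its cost is $\CE=\sum_j\log|\mathcal X_j|$. Edge node $i$ sends $X_j(g_i)$ to helper $j$. The symbols sent to a set $S_i$ of $s$ helpers are lost. We call $S_i$ the \emph{erasure pattern} of the node and put $T_i=[n]\setminus S_i$. The list of patterns is the \emph{erasure matrix}. It is known to the helpers and the master, but not to the edge nodes.

An \emph{aggregation strategy} for an erasure matrix lets helper $j$ send an arbitrary function $v_j\in\mathcal W_j$ of the symbols it received. The master applies a map $\psi:\prod_j\mathcal W_j\to V$, and must obtain $\sigma=\sum_i g_i$ for every input $(g_i)$. The cost of the strategy is $\sum_j\log|\mathcal W_j|$. Let $\CH(n_e)$ be the least cost, averaged over independent uniform patterns. For linear maps over $\F_q$, these are the costs used in~\cite{SaT}.

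Let $\mathcal M_N$ be the erasure matrix in which every pattern occurs $N$ times, and let $w_N$ be its least cost. Deleting an edge node cannot raise the least cost, since its gradient may be set to zero. Every erasure matrix is contained in some $\mathcal M_N$. For fixed $N$, a random matrix contains $\mathcal M_N$ with probability tending to one. Hence the helper cost of a client code with many edge nodes is
\begin{equation}\label{eq:limit}
\CH:=\lim_{n_e\to\infty}\CH(n_e)=\sup_N w_N .
\end{equation}

For $I\subseteq[n]$, write $X_I=(X_j)_{j\in I}$. The code is \emph{MDS of dimension $a$} if $X_I:V\to\prod_{j\in I}\mathcal X_j$ is a bijection whenever $|I|=a$. It is \emph{additive} if the fibers of each $X_j$ are the cosets of a subgroup $K_j$. Two maps on $V$ are \emph{renamings} of each other if they have the same fibers. Throughout, $a$ and $b$ are positive integers with
\begin{equation}\label{eq:ab}
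a+b=n-s+1 .
\end{equation}

\subsection{Reed--Solomon Client Codes}

Let $D$ be a finite abelian group. Let $\alpha_1,\dots,\alpha_{n-1}$ be commuting endomorphisms of $D$ with invertible pairwise differences, and let $R$ be the finite commutative ring they generate. For a polynomial $f=\sum_{r\le d}f_rx^r$ with coefficients in $D$ or $R$ and degree bound $d$, put
\[
f\langle j\rangle=\sum_r\alpha_j^rf_r\quad(j<n),\qquad f\langle n\rangle=f_d .
\]
Evaluation respects products when degree bounds are added. The Vandermonde determinants are units of $R$, so interpolation through any $d+1$ helpers is unique and $R$-linear. Codes of this kind over rings are well known; see~\cite{QuBC}.

\begin{defn}
A client code is an \emph{$m$-fold RS code of dimension $a$} if, for some $D$ and $\alpha_j$ as above, there is a group isomorphism $g\mapsto(f^1,\dots,f^m)$ from $V$ onto the $m$-tuples of polynomials over $D$ with degree bound $a-1$, such that each $X_j(g)$ is a renaming of $(f^1\langle j\rangle,\dots,f^m\langle j\rangle)$.
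\end{defn}

With $D=\F_q$ and scalar $\alpha_j$, this describes $m$ interleaved copies of a generalized RS code, with evaluation at infinity allowed.

\subsection{Our Contributions}

The main result is Theorem~\ref{thm:main}. Let $3\le s\le n-4$ and $a,b\ge2$. Every client code with $\CE\le n/a$ has $\CH\ge n/b$, and equality holds exactly for the $b/\gcd(a,b)$-fold RS codes of dimension $a$. For these parameters we also determine the gradient lengths at which the optimum is attainable, and we treat edge nodes that use different codes. For a scalar linear MDS code that is not generalized RS, Theorem~\ref{thm:gap} gives $\CH\ge n/b+\frac14(1/b-1/n)$ under linear aggregation, at every gradient length.

To indicate the scale, take $(n_e,n_h,s)=(2048,16,5)$ and $\CE=2$. The pyramid scheme has helper cost $1925.5$~\cite{SaT}, the bound of~\cite{KrTS} is $252$, and an RS code achieves $4$. The RS scheme works for every $n_e$. Our lower bounds on the average cost concern the limit~\eqref{eq:limit}, and we do not claim optimality at $n_e=2048$. We do not classify the optimal codes for $s\le2$.

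Several ideas are borrowed. The scheme adapts star-product private information retrieval~\cite{FrGHK}, and for $a=1$ it is a gradient code of the type in~\cite{YeA}. The entropy bound averages over subsets, as in Han's inequalities~\cite{Han} and multilevel diversity coding~\cite{YeZ}. Extracting a group from Latin structure is a classical idea of web geometry, applied to matroids by Mat\'u\v s~\cite{Mat}. Operator cross-ratios come from the four-subspace problem~\cite{GeP}. Lemma~\ref{lem:steiner} is a module version of Steiner's construction of the rational normal curve.

\section{An Example Scheme Based on Reed--Solomon Codes}

Take $n=8$ and $s=3$, as in the worked example of~\cite{SaT}, and let $a=4$, $b=2$. Let $\beta_1,\dots,\beta_8$ be the elements of $\F_8$. Edge node $i$ views its gradient as a polynomial $f_i$ of degree at most $3$ and sends $f_i(\beta_j)$ to helper $j$. Thus $\CE=2$.

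Five links survive at each node. Lagrange interpolation gives coefficients $\gamma_i(l,j)$ with $F(\beta_l)=\sum_{j\in T_i}\gamma_i(l,j)F(\beta_j)$ for every $F$ of degree at most $4$. Helper $j$ sends
\[
v_j=\sum_{i:\,j\in T_i}\bigl(\gamma_i(1,j)+\gamma_i(2,j)\bigr)f_i(\beta_j),
\]
and a second symbol with $3,4$ in place of $1,2$. Let $h$ be the linear polynomial with $h(\beta_1)=1$ and $h(\beta_2)=0$. Since $hf_i$ has degree at most $4$,
\[
\sum_jh(\beta_j)v_j=\sum_i\bigl((hf_i)(\beta_1)+(hf_i)(\beta_2)\bigr)=\sum_if_i(\beta_1).
\]
In the same way the master finds the values of $\sum_if_i$ at $\beta_2,\beta_3,\beta_4$, and hence the sum itself. The helpers send $16$ symbols for any number of edge nodes. The pyramid code in that example needs $26$ symbols for ten edge nodes.

\section{The Reed--Solomon Scheme}

\subsection{The Aggregation Strategy}

Let $c=\operatorname{lcm}(a,b)$, and use an $m$-fold RS code of dimension $a$ with $m=c/a=b/\gcd(a,b)$. By~\eqref{eq:ab}, $|T_i|=a+b-1$. So there are $\gamma_i(l,j)\in R$ with $F\langle l\rangle=\sum_{j\in T_i}\gamma_i(l,j)F\langle j\rangle$ for all $F$ with degree bound $a+b-2$.

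To each index $r\in\{0,\dots,c-1\}$ attach the helper $l_r=1+(r\bmod n)$ and the polynomial number $t_r=1+\lfloor r/a\rfloor$. Cut the indices into $c/b$ runs of $b$ consecutive integers. For each run $\rho$, helper $j$ sends
\[
v_{j,\rho}=\sum_{i:\,j\in T_i}\ \sum_{r\in\rho}\gamma_i(l_r,j)\,f_i^{t_r}\langle j\rangle\in D .
\]
The helpers attached to a run are distinct. Given $r\in\rho$, choose $h\in R[x]$ with degree bound $b-1$ that equals $1$ at $l_r$ and $0$ at the other helpers of the run. Then
\[
\sum_jh\langle j\rangle v_{j,\rho}=\sum_i\sum_{r'\in\rho}(hf_i^{t_{r'}})\langle l_{r'}\rangle=\sum_if_i^{t_r}\langle l_r\rangle .
\]
For each $t$ the master learns $\sum_if_i^t$ at $a$ distinct helpers, and so it recovers $\sigma$. Since $|V|=|D|^c$, we obtain the following.

\begin{prop}\label{prop:ach}
A $b/\gcd(a,b)$-fold RS code of dimension $a$ has $\CE=n/a$, and it admits a strategy of cost $n/b$ for every erasure matrix.
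\end{prop}

\subsection{A Matching Lower Bound}

The next bound is proved in the Appendix.

\begin{prop}\label{prop:conv}
Let $s\ge2$ and $k=n-s$. For every client code with $\CH<\infty$ there is a probability vector $(\pi_1,\dots,\pi_k)$ such that
\[
\CE\ge\sum_i\pi_i\frac ni,\qquad \CH\ge\sum_i\pi_i\frac n{k+1-i}.
\]
It depends only on the entropies $H(X_I(g))$ for uniform $g$. If $\pi_a=1$, then any $a$ symbols determine $g$.
\end{prop}

Rational convex combinations of the points $(n/a,n/b)$ are achieved by splitting a suitable $V$ into direct summands. For $s\ge2$ these points are therefore the corners of the optimal tradeoff, taken over all $V$.

\begin{lem}\label{lem:mds}
Let $s\ge2$. If $\CE\le n/a$ and $\CH\le n/b$, then both are equalities and the code is MDS of dimension $a$.
\end{lem}
\begin{IEEEproof}
By Proposition~\ref{prop:conv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
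a+b\ \ge\ \frac{a^2\CE+b^2\CH}{n}\ \ge\ \sum_i\pi_i\Bigl(\frac{a^2}{i}+\frac{b^2}{a+b-i}\Bigr)\ \ge\ a+b .
\end{equation}
The last inequality is strict unless $\pi_a=1$. So $X_I$ is injective for every $a$-set $I$, and $\sum_{j\in I}\log|\mathcal X_j|\ge1$. The average of this sum over $I$ is $a\CE/n=1$. Hence every $X_I$ is a bijection.
\end{IEEEproof}

\section{A Classification of Optimal Client Codes}

In this section, $3\le s\le n-4$ and $a,b\ge2$. By~\eqref{eq:ab}, at least one of $a,b$ is at least $3$, and both are at most $n-4$. Fix a client code with $\CE\le n/a$ and $\CH\le n/b$. It is MDS by Lemma~\ref{lem:mds}. We show in turn that the decoder is additive, that the client code is additive, and that its cross-ratios are those of an RS code.

\subsection{Additivity of the Decoder}

\begin{lem}\label{lem:dec}
There are subgroups $Y_1,\dots,Y_n$ of $V$ with $V=\bigoplus_{j\in J}Y_j$ for every $b$-set $J$. For every set $T$ of $a+b-1$ helpers, there are maps $E_{T,j}:V\to Y_j$ such that $E_{T,j}(g)$ depends only on $X_j(g)$, $E_{T,j}(0)=0$, $E_{T,j}=0$ for $j\notin T$, and
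\begin{equation}\label{eq:dec}
\sum_{j\in T}E_{T,j}(g)=g\qquad(g\in V).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $N=(n+2)|V|$. By~\eqref{eq:limit}, there is a strategy for $\mathcal M_N$ of cost at most $n/b$. Put $\mathcal W=\prod_j\mathcal W_j$. Call an input \emph{$r$-rich} if, for every pattern $S$ and every $g\in V$, at least $r$ nodes with pattern $S$ hold $g$. An $(n+2)$-rich input exists.

Let $|J|=b$. A \emph{$J$-move} changes the gradient of one node from $g$ to $g'$, where the pattern $S$ of the node avoids $J$ and $X_j(g)=X_j(g')$ for all $j\notin S\cup J$. Helpers outside $J$ see no change, and $\sigma$ increases by $g'-g$.

Every $u\in V$ is the total increment of $a$ such moves with distinct patterns. Indeed, split $[n]\setminus J$ into $I=\{i_1,\dots,i_a\}$ and a set $S_0$ of size $s-1$. By the MDS property there is a sequence $0=u_0,u_1,\dots,u_a=u$ in which $X_I(u_{t-1})$ and $X_I(u_t)$ differ at most at $i_t$. Change a node with pattern $S_0\cup\{i_t\}$ from $u_{t-1}$ to $u_t$, for each $t$. Thus, for $r\ge1$, an $r$-rich input can be turned into an $(r-1)$-rich input with any prescribed sum and the same messages outside $J$.

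It follows that $\prod_{j\in J}|\mathcal W_j|\ge|V|$. Averaging logarithms over $J$ and using the cost bound gives equality for every $J$. So the $|V|$ inputs just constructed produce every possible tuple of messages on $J$, and $\psi$ takes distinct values on them. By setting the messages one helper at a time, we see that every $w\in\mathcal W$ is produced by a $2$-rich input. Consequently, once the messages outside any $b$-set $J$ are fixed, $\psi$ is a bijection from $\prod_{j\in J}\mathcal W_j$ to $V$.

Let $\tau_{J,u}$ be the permutation of $\mathcal W$ that changes only coordinates in $J$ and increases $\psi$ by $u$. Then $\tau_{J,u}\tau_{J,u'}=\tau_{J,u+u'}$, and a $J$-move acts on the messages as $\tau_{J,g'-g}$. Any $J$-move and any $J'$-move can be applied to two different nodes of a $2$-rich input, and both orders give the same input. Their permutations therefore commute at every $w\in\mathcal W$. Each $\tau_{J,u}$ is a product of such permutations, so the $\tau_{J,u}$ generate an abelian group $G$.

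The group $G$ is transitive on $\mathcal W$, and a transitive abelian permutation group is regular. Identify $G$ with $\mathcal W$, taking the messages of the all-zero input as the identity. Then $\psi$ is a homomorphism. The subgroup generated by the $\tau_{J,u}$ with $j\notin J$ has as its orbits exactly the level sets of coordinate $j$. So each $\mathcal W_j$ is a quotient group of $G$, and $G=\prod_j\mathcal W_j$ as groups. Since $\psi$ is bijective on any $b$ factors, we may identify $\mathcal W_j$ with $Y_j=\psi(\mathcal W_j)$. The decoder then adds the messages.

Finally, let $E_{T,j}(g)$ be the message of helper $j$ when one fixed node with pattern $[n]\setminus T$ holds $g$ and all other nodes hold $0$. These maps have the stated properties.
\end{IEEEproof}

\subsection{Additivity of the Client Code}

\begin{lem}\label{lem:add}
The client code is additive, and each $E_{T,j}$ is a homomorphism that vanishes on $K_j$.
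\end{lem}
\begin{IEEEproof}
Fix a set $\Omega$ of $a+b$ helpers. Let $\mathcal P$ be the group of arrays $(w_{ij})_{i,j\in\Omega}$ with $w_{ij}\in Y_j$, zero diagonal, and equal row sums. If $a$ columns of such an array vanish, then its rows are equal, because the remaining $b$ subgroups form a direct sum. The zero diagonal then makes the array zero. Hence any $a$ columns determine an element of $\mathcal P$.

Define $\Theta(g)\in\mathcal P$ by $\Theta(g)_{ij}=E_{\Omega\setminus\{i\},j}(g)$. Its row sums equal $g$, so any $a$ of its columns determine $g$. Its column $\Theta_j(g)$ is a function of $X_j(g)$. As the code is MDS, $\Theta_j$ is a renaming of $X_j$. Put $Z_j=\Theta_j(V)$, which contains $0$. Any $a$ columns of $\Theta(g)$ can be prescribed freely in the sets $Z_j$. Therefore an array of $\mathcal P$ lies in $\Theta(V)$ as soon as $a$ of its columns lie in the corresponding $Z_j$.

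Let $z,z'\in Z_j$. Choose an $a$-set $I\subseteq\Omega\setminus\{j\}$ and distinct $i,i'\in I$. Choose $g$ with $\Theta_j(g)=z$ and zero columns on $I\setminus\{i\}$. Choose $g'$ with $\Theta_j(g')=z'$ and zero columns on $I\setminus\{i'\}$. For each $l\in I$, column $l$ of $\Theta(g)+\Theta(g')$ lies in $Z_l$. So this array is in $\Theta(V)$, and $z+z'\in Z_j$.

Thus every $Z_j$ is closed under addition, and so is $\Theta(V)$. Comparing row sums gives $\Theta(g)+\Theta(g')=\Theta(g+g')$ for all $g,g'$. Take $K_j=\ker\Theta_j$. As $\Omega$ was arbitrary, the lemma follows.
\end{IEEEproof}

\subsection{Cross-Ratios}

Let $P_1,\dots,P_4$ be subgroups of a finite abelian group $P$, any two of which are complementary. We can write $P=U\oplus U$, uniquely up to an isomorphism of $U$, so that
\begin{equation}\label{eq:frame}
P_1=\{(u,0)\},\quad P_2=\{(0,u)\},\quad P_3=\{(u,u)\},\quad P_4=\{(\chi u,u)\}
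\end{equation}
for an endomorphism $\chi$ of $U$. The \emph{cross-ratio} of the quadruple is the endomorphism $\chi\oplus\chi$ of $P$. Two facts follow directly from~\eqref{eq:frame}.
\begin{itemize}
\item[(C1)] An endomorphism preserving $P_1,P_2,P_3$ has the form $\theta\oplus\theta$. It preserves $P_4$ if and only if it commutes with the cross-ratio.
\item[(C2)] In the character group of $P$, the cross-ratio of the annihilators $P_j^\perp$ is the adjoint of the cross-ratio of the $P_j$.
\end{itemize}

\begin{lem}\label{lem:four}
Let $(P_j)$ in $P$ and $(Q_j)$ in $Q$ be two such quadruples, and let $\Lambda:P\to Q$. Suppose that for each $t\in[4]$ we can write $\Lambda=\sum_{j\ne t}e_j$, with homomorphisms $e_j:P\to Q_j$ that vanish on $P_j$. Then $\Lambda$ intertwines the two cross-ratios.
\end{lem}
\begin{IEEEproof}
Use the coordinates~\eqref{eq:frame}, with $\chi$ for $P$ and $\chi'$ for $Q$. A sum $e_1+\dots+e_4$ of such maps has the matrix
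\[
\begin{pmatrix}
m_3+\chi'm_4&m_1-m_3-\chi'm_4\chi\\
m_2+m_3+m_4&-m_3-m_4\chi
\end{pmatrix}
\]
for some homomorphisms $m_j$. For each $t$, the map $\Lambda$ has such a representation with $m_t=0$. Call $m$ \emph{good} if $\chi'm=m\chi$. Good maps are closed under sums, negation, and composition with $\chi$ or $\chi'$.

The representation with $m_4=0$ gives $\Lambda_{11}+\Lambda_{22}=0$. Hence $m_4$ is good in every representation. The one with $m_3=0$ now shows that $\Lambda_{11}$ and $\Lambda_{22}$ are good. Hence $m_3=\Lambda_{11}-\chi'm_4$ is good in every representation. Those with $m_1=0$ and $m_2=0$ then show that $\Lambda_{12}$ and $\Lambda_{21}$ are good.
\end{IEEEproof}

Write $K_A=\bigcap_{i\in A}K_i$ and $Y_B=\sum_{j\in B}Y_j$, and abbreviate $A\cup\{i\}$ to $Ai$. The MDS and direct-sum properties give
\begin{equation}\label{eq:lattice}
K_A=\bigoplus_{i\in I\setminus A}K_{I\setminus\{i\}}\quad(A\subseteq I,\ |I|=a),\qquad
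Y_B\cap Y_{B'}=Y_{B\cap B'}\quad(|B\cup B'|\le b).
\end{equation}
From now on, in the main text, $A$ denotes an $(a-2)$-set and $B$ a $(b-2)$-set. The subgroups $K_{Ai}$, $i\notin A$, are pairwise complementary in $K_A$. So are the images of the $Y_i$, $i\notin B$, in $V/Y_B$. An ordered quadruple $F$ of distinct helpers therefore has a cross-ratio $\chi_F^A$ on $K_A$ if it avoids $A$, and a cross-ratio $\bar\chi_F^B$ on $V/Y_B$ if it avoids $B$.

Let $\mathcal R$ be the ring of endomorphisms of $V$ that preserve every $K_i$. Call $K_L$ a \emph{line} if $|L|=a-1$. A line $K_L$ maps isomorphically onto $V/K_i$ for each $i\notin L$, and any two helpers lie outside a common $L$. So all lines and all quotients $V/K_i$ are isomorphic $\mathcal R$-modules, and $V$ is a direct sum of $a$ of them. Together with (C1), this gives a third fact.
\begin{itemize}
\item[(C3)] An element of $\mathcal R$ that is zero on a line is zero, and one that is injective on a line is invertible. An element of $\mathcal R$ that restricts to some $\chi_F^A$ is central in $\mathcal R$.
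\end{itemize}

\begin{lem}\label{lem:glue}
For every $F$ there is an endomorphism $\chi_F$ of $V$ that preserves every $K_i$ and every $Y_i$, restricts to every $\chi_F^A$, and induces every $\bar\chi_F^B$.
\end{lem}
\begin{IEEEproof}
On the character group of $V$, the subgroups $Y_i^\perp$ and $K_i^\perp$ and the adjoints of the $E_{T,j}$ have the properties in Lemmas~\ref{lem:mds}--\ref{lem:add} that we use, with $a$ and $b$ exchanged. By (C2), the conclusion is also self-dual. We may therefore assume $a\ge3$.

Let $A,B,F$ be disjoint. Apply~\eqref{eq:dec} with $T=A\cup B\cup F\setminus\{t\}$ for each $t\in F$. The terms with $j\in A$ vanish on $K_A$, and those with $j\in B$ vanish modulo $Y_B$. By Lemma~\ref{lem:four},
\begin{equation}\label{eq:inter}
(\chi_F^Av)\bmod Y_B=\bar\chi_F^B(v\bmod Y_B)\qquad(v\in K_A).
\end{equation}

Let $A^+$ be an $(a-1)$-set avoiding $F$. Since $s\ge3$, there is a $(b-1)$-set $B^+$ avoiding $A^+\cup F$. By~\eqref{eq:lattice}, $\sum_{A\subset A^+}K_A=V$ and $\bigcap_{B\subset B^+}Y_B=0$. Define
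\[
\chi_F\Bigl(\sum_{A\subset A^+}v_A\Bigr)=\sum_{A\subset A^+}\chi_F^Av_A\qquad(v_A\in K_A).
\]
By~\eqref{eq:inter}, the right side is determined by $\sum_Av_A$ modulo each $Y_B$ with $B\subset B^+$. So $\chi_F$ is well defined and induces these $\bar\chi_F^B$.

This map preserves $K_A$ for each $A\subset A^+$. As $a\ge3$, the intersection of these subgroups is $K_{A^+}$, which is therefore preserved too. The set $A^+$ was arbitrary. Hence every $\chi_F^A$ preserves $K_{Ae}$ for all $e\notin A\cup F$, and by definition it does so for $e\in F$. Now~\eqref{eq:lattice} gives
\[
K_e=\sum_{A\subset A^+}K_{Ae}\quad(e\notin A^+),\qquad K_e=\sum_{e\in A\subset A^+}K_A\quad(e\in A^+).
\]
Thus $\chi_F\in\mathcal R$. Two choices of $A^+$ that contain a common $A$ give maps that agree on $K_A$, and so are equal by (C3). Any two choices are joined by a chain of such steps. Therefore $\chi_F$ is independent of $A^+$, restricts to every $\chi_F^A$, and induces every $\bar\chi_F^B$. By (C3), all the $\chi_F$ commute.

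It remains to show that $\chi_F$ preserves $Y_e$. Let $F=(i_1,i_2,i_3,i_4)$, and let $B$ avoid $F$ and $e$. If $e\in F$, then $\chi_F$ preserves $Y_{Be}$ by the definition of $\bar\chi_F^B$. If $e\notin F$, it does so by (C1), since it commutes with $\chi_{(i_1,i_2,i_3,e)}$. Choose a $(b-1)$-set $B^+$ avoiding $F$ and $e$, which is possible as $b\le n-4$. Then $Y_e=\bigcap_{B\subset B^+}Y_{Be}$ is preserved.
\end{IEEEproof}

\subsection{Recovery of the Evaluation Points}

\begin{lem}\label{lem:steiner}
Consider an additive MDS code of dimension $a$ with $2\le a\le n-4$. Suppose that for every $F$ some $\chi_F\in\mathcal R$ restricts to every $\chi_F^A$. Then the code is a $1$-fold RS code over $U=V/K_n$, with $\alpha_1=0$, $\alpha_2=1$ and $\alpha_l=\chi_{(n,1,2,l)}$ for $2<l<n$.
\end{lem}
\begin{IEEEproof}
The $\chi_F$ commute by (C3). For an $(a-1)$-set $L\subseteq[n-1]$, let $\lambda_L:U\to K_L$ be the inverse of the projection. It is $\mathcal R$-linear. For distinct $i,j,l<n$ and $A$ avoiding $n,i,j,l$, the coordinates~\eqref{eq:frame} show that $\lambda_{Aj}-\lambda_{Ai}$ is an isomorphism from $U$ onto the line $K_{An}$, and that
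\begin{equation}\label{eq:three}
\lambda_{Al}-\lambda_{Ai}=\chi_{(n,i,j,l)}(\lambda_{Aj}-\lambda_{Ai}).
\end{equation}
Since $a\le n-4$, we can first take an $A$ that also avoids $1$ and $2$. For this $A$, \eqref{eq:three} gives $\lambda_{Ae}=\lambda_{A1}+\alpha_e(\lambda_{A2}-\lambda_{A1})$ for $e=i,j,l$. On the line $K_{An}$, the map $\alpha_j-\alpha_i$ is then injective, and $\alpha_l-\alpha_i=\chi_{(n,i,j,l)}(\alpha_j-\alpha_i)$. By (C3), $\alpha_j-\alpha_i$ is invertible and this identity holds on $V$. So for every $A$ avoiding $n,i,j,l$,
\begin{equation}\label{eq:affine}
(\alpha_j-\alpha_i)(\lambda_{Al}-\lambda_{Ai})=(\alpha_l-\alpha_i)(\lambda_{Aj}-\lambda_{Ai}).
\end{equation}
The polynomials $\Pi_L=\prod_{e\in L}(x-\alpha_e)$ satisfy the same relation in place of the $\lambda_L$.

Let $R$ be the ring generated by the $\alpha_e$, and let $I=[a]$. By Lagrange interpolation and~\eqref{eq:lattice}, there is an $R$-linear isomorphism $\iota$ from the polynomials over $U$ of degree below $a$ onto $V$ such that
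\[
\iota(\Pi_Lu)=\lambda_Lu\qquad(u\in U)
\]
for all $L\subset I$. This equation extends to every $L$ by induction on $|L\setminus I|$: write $L=Al$ with $l\notin I$, pick distinct $i,j\in I\setminus A$, and use~\eqref{eq:affine}.

For $l<n$, the subgroup $K_l$ is the sum of the lines $K_L$ with $l\in L\subseteq[n-1]$. So $\iota^{-1}(K_l)$ lies in the kernel of $f\mapsto f\langle l\rangle$. Both subgroups have index $|U|$, and so they are equal. The $\Pi_L$ are monic, so $\iota(f)\bmod K_n=f\langle n\rangle$.
\end{IEEEproof}

Lemmas~\ref{lem:glue} and~\ref{lem:steiner} show that our code is an RS code over $U$ and that the $Y_j$ are $R$-submodules of $V$. Any two of the $Y_j$ are complements of a common submodule, so they are isomorphic. Hence $U^a\cong V\cong Y_1^b$ as $R$-modules. By the Krull--Schmidt theorem, the multiplicity of each indecomposable summand of $U$ is divisible by $b/\gcd(a,b)$. Thus $U\cong D^{b/\gcd(a,b)}$ for some $R$-module $D$. With Proposition~\ref{prop:ach} and Lemma~\ref{lem:mds}, this establishes the main result.

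\begin{thm}\label{thm:main}
Let $3\le s\le n_h-4$, and let $a,b\ge2$ satisfy $a+b=n_h-s+1$. Consider any client code on a finite abelian group $V$ with $\CE\le n_h/a$, and allow arbitrary aggregation strategies. Its helper cost in the limit $n_e\to\infty$ satisfies $\CH\ge n_h/b$. Equality holds if and only if the code is a $b/\gcd(a,b)$-fold RS code of dimension $a$.
\end{thm}

\begin{cor}
Let the parameters be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For $V=\F_q^p$, some client code attains $(\CE,\CH)=(n/a,n/b)$ if and only if $q^p=Q^{\operatorname{lcm}(a,b)}$ for an integer $Q\ge n-1$.
\item Let each edge node use its own client code of cost at most $n/a$, and suppose the average helper cost is at most $n/b$. Then all but at most $n_0$ nodes use RS codes as in the theorem, where $n_0$ depends only on $V$ and $n$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
1) An optimal code has $|V|=|D|^{\operatorname{lcm}(a,b)}$. For nonzero $u\in D$ the $n-1$ elements $\alpha_ju$ are distinct, so $|D|\ge n-1$. Conversely, $Q$ is a prime power, and we may take $D=\F_Q$.

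2) Up to renaming, there are finitely many client codes on $V$. Each one with cost at most $n/a$ that is not of the stated form has $\CH(n_e)>n/b$ for all large $n_e$. Setting the gradients of all other nodes to zero shows that only boundedly many nodes can use it.
\end{IEEEproof}

\begin{note}
The theorem fails for $s=n-3$, where $a=b=2$. Let $V$ be a vector space over $\F_2$, and let $K_1,\dots,K_n$ be any pairwise complementary subspaces. Put three of them in the form $P_1,P_2,P_3$ of~\eqref{eq:frame}. The identity
\[
(u,u')=(u',0)+(0,u)+(u+u',u+u')
\]
gives~\eqref{eq:dec} with $Y_j=K_j$. So the costs $(n/2,n/2)$ are attained when helper $j$ sends $\sum_iE_{T_i,j}(g_i)$. For generic planes in $\F_q^4$, with $q$ a large power of $2$, the cross-ratios do not commute and the code is not RS.
\end{note}

\section{A Cost Gap for Other Scalar Codes}

The strict inequality in Theorem~\ref{thm:main} holds for each fixed $V$. For the codes and strategies of the type used in~\cite{SaT}, we now show that the gap persists as the gradient grows. Keep the parameters of Theorem~\ref{thm:main}. Let $\mathcal C$ be a linear $[n,a]$ code over $\F_q$, applied to $\ell=p/a$ blocks, so that $V=\mathcal C\otimes\F_q^\ell$.

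If $\mathcal C$ is not MDS, then $\pi_a<1$. The vector $\pi$ does not depend on $\ell$, so the last two inequalities in~\eqref{eq:cs} give a gap that is independent of $p$. This covers the pyramid codes of~\cite{SaT}. The remaining case is as follows.

\begin{thm}\label{thm:gap}
With the parameters of Theorem~\ref{thm:main}, let $\mathcal C$ be a linear MDS code that is not generalized RS. For every $p$, every $\F_q$-linear strategy for an erasure matrix containing all patterns has cost at least
\[
\frac nb+\frac14\Bigl(\frac1b-\frac1n\Bigr),
\]
and some helper sends at least $p/(b-\frac14)$ symbols.
\end{thm}
\begin{IEEEproof}
Let $Y_j\subseteq V$ be the image of the message space of helper $j$ under the decoder. That helper sends at least $y_j=\dim Y_j$ symbols. By linearity, for each set $T$ of $a+b-1$ helpers there are linear maps $M_{T,j}:\F_q^\ell\to Y_j$, zero for $j\notin T$, with
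\begin{equation}\label{eq:lin}
c\otimes u=\sum_jc_jM_{T,j}u\qquad(c\in\mathcal C,\ u\in\F_q^\ell).
\end{equation}
For an $(a+b)$-set $\Omega$, let $Y_j^\Omega$ be the sum of the images of $M_{T,j}$ over $T\subset\Omega$. For any $b$-set $J\subset\Omega$, the $Y_j^\Omega$ with $j\in J$ span $V$. To see this, put $I=\Omega\setminus J$. For $i\in I$, apply~\eqref{eq:lin} with $T=\Omega\setminus\{i\}$ to codewords that vanish on $I\setminus\{i\}$. These codewords span $\mathcal C$ as $i$ varies. In particular, $\sum_{j\in J}y_j\ge p$ for every $b$-set $J$.

The cross-ratios $\chi_F^A$ of $\mathcal C$ are scalars. If they never depended on $A$, Lemma~\ref{lem:steiner} would make $\mathcal C$ a generalized RS code, since its map $\iota$ would be $\F_q$-linear. So, after relabeling, $F=(1,2,3,4)$ has different cross-ratios $\chi_1\ne\chi_2$ at two sets $A_1,A_2$ with $|A_1\cup A_2|=a-1$. Choose $B$ avoiding $F\cup A_1\cup A_2$. For $\nu=1,2$, put $\Omega_\nu=A_\nu\cup B\cup F$ and $Z_\nu=Y_1^{\Omega_\nu}$.

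Every $z\in Z_\nu$ is the entry $h_1$ of a tuple $(h_j)\in\prod_{j\in\Omega_\nu}Y_j$ with $\sum_jc_jh_j=0$ for all $c\in\mathcal C$. Indeed, for $z=M_{T,1}u$ take $h_j=(M_{T,j}-M_{\Omega_\nu\setminus\{1\},j})u$, and extend by addition. Let $c$ vanish on $A_\nu\cup\{4\}$ with $c_1=1$. Let $c'$ vanish on $A_\nu\cup\{3\}$ with $c'_2=c_2$. By~\eqref{eq:frame}, $c'_1=\chi_\nu$. So the element $z_\nu=c_2h_2\in Y_2$ satisfies
\[
z+z_\nu\in Y_{B3},\qquad\chi_\nu z+z_\nu\in Y_{B4}.
\]
For $z\in Z_1\cap Z_2$, subtract the relations for $\nu=1$ and $\nu=2$. As $\chi_1\ne\chi_2$, this gives
\[
Z_1\cap Z_2\subseteq\Sigma:=Y_{B4}+(Y_2\cap Y_{B3}).
\]
The spanning property gives $Z_\nu+\Sigma=V$ for both $\nu$. Hence $y_1\ge\dim(Z_1+Z_2)\ge2(p-\dim\Sigma)$. Write $y_B=\sum_{j\in B}y_j$. Since $Y_2+Y_{B3}=V$, we have $\dim\Sigma\le2y_B+y_2+y_3+y_4-p$. Therefore
\begin{equation}\label{eq:gap}
y_1+2(y_2+y_3+y_4)+4y_B\ge4p .
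\end{equation}
The coefficients on the left sum to $4b-1$, which proves the claim about a single helper.

Let $\kappa_j$ be the coefficient of $y_j$ in~\eqref{eq:gap}, and put $\delta_j=y_j-p/b$ and $\mu=4n/(n-b)$. Then $\sum_j\kappa_j\delta_j\ge p/b$. The vector $(\mu-\kappa_j)_j$ has entries in $[0,\mu]$ and sum at least $\mu b$. It is therefore a nonnegative combination of indicator vectors of $b$-sets, and so $\sum_j(\mu-\kappa_j)\delta_j\ge0$. Adding the two inequalities gives $\sum_j\delta_j\ge p/(\mu b)$, which is the stated bound.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{PrRPA} S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, ``Hierarchical coded gradient aggregation for learning at the edge,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 2616--2621.
\bibitem{SaT} B. Sasidharan and A. Thomas, ``Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes,'' arXiv:2105.02919, 2021. Journal version: \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 3, pp. 761--772, 2022.
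\bibitem{KrTS} M. N. Krishnan, A. Thomas, and B. Sasidharan, ``Hierarchical coded gradient aggregation based on layered MDS codes,'' in \emph{Proc. IEEE ISIT}, 2023; arXiv:2311.14116.
\bibitem{LiLDW} K. Liang, S. Li, M. Ding, and Y. Wu, ``Multi-server secure aggregation with unreliable communication links,'' arXiv:2304.07573, 2023.
\bibitem{LuCKL} Q. Lu, J. Cheng, W. Kang, and N. Liu, ``Capacity of hierarchical secure coded gradient aggregation with straggling communication links,'' arXiv:2412.11496, 2024.
\bibitem{MiZ} D. Mirandola and G. Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 9, 2015.
\bibitem{QuBC} G. Quintin, M. Barbier, and C. Chabot, ``On generalized Reed--Solomon codes over commutative and noncommutative rings,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
\bibitem{FrGHK} R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 1, 2017.
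\bibitem{YeA} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018, pp. 5610--5619.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, 1978.
\bibitem{YeZ} R. W. Yeung and Z. Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 2, 1999.
\bibitem{Mat} F. Mat\'u\v s, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol. 203, 1999.
\bibitem{GeP} I. M. Gelfand and V. A. Ponomarev, ``Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space,'' \emph{Colloq. Math. Soc. J\'anos Bolyai}, vol. 5, 1972.
\end{thebibliography}

\appendices
\section{Entropy Bound for Arbitrary Client Codes}

We prove Proposition~\ref{prop:conv}. Here $A$ denotes a set of helpers of any size.

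\emph{The vector $\pi$.} For uniform $g$, let $h_t$ be the average of $H(X_A(g))$ over $t$-sets $A$. Conditioning reduces entropy, so $h_t$ is concave in $t$. Since $\CH<\infty$, any $k$ symbols determine $g$, and $h_t=1$ for $t\ge k$. Put $\pi_i=i(2h_i-h_{i-1}-h_{i+1})\ge0$ for $i\in[k]$. Comparing second differences gives
\[
h_t=\sum_i\pi_i\min(t/i,1).
\]
Hence $\sum_i\pi_i=1$ and $\CE\ge nh_1=\sum_i\pi_in/i$. If $\pi_a=1$, then $h_a=1$, so any $a$ symbols determine $g$. Put $q_t=\sum_{i\ge t}\pi_i$. Then $q_0=1$, and $q_t=1+(t-1)h_t-th_{t-1}$ for $1\le t\le k$.

\emph{Subgroups.} Let $\Gamma_\emptyset=V$. For $A\ne\emptyset$, let $\Gamma_A$ be generated by the differences $g-g'$ for which $X_{A\setminus\{i\}}(g)=X_{A\setminus\{i\}}(g')$ for some $i\in A$. The coset $Z=g+\Gamma_A$ is a function of each $X_{A\setminus\{i\}}(g)$. Therefore
\[
1-\log|\Gamma_A|=H(Z)=H(X_A)-H(X_A\mid Z)\le H(X_A)-\sum_{i\in A}H(X_i\mid X_{A\setminus\{i\}}).
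\]
So the average of $\log|\Gamma_A|$ over $t$-sets is at least $q_t$.

\emph{The input distribution.} Take a strategy of cost $w_N$ for $\mathcal M_N$. Fix a set $S_0$ of $s-2$ helpers, and let $\Omega=[n]\setminus S_0$ and $m=|\Omega|=k+2$. Give independent uniform gradients to the nodes whose pattern contains $S_0$, and give zero to the others. The messages of $S_0$ are then constant, and $\sigma$ is uniform and is a function of $v_\Omega$.

Let $A\subset\Omega$ with $|A|\le k$, let $j\in\Omega\setminus A$, and put $\bar\sigma=\sigma+\Gamma_A$. Let $\xi$ be everything received by the helpers in $Aj$. We claim that
\begin{equation}\label{eq:mix}
I(\sigma;\xi\mid\bar\sigma)=o(1)\qquad(N\to\infty).
\end{equation}
For $A=\emptyset$ this holds because helper $j$ misses a uniform gradient entirely. Otherwise, let $\varphi$ be a character of $V$ that is nontrivial on $\Gamma_A$. For some $i\in A$ it is nonconstant on a fiber of $X_{A\setminus\{i\}}$, so
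\[
\theta:=\mathbb E\,\bigl|\mathbb E[\varphi(g)\mid X_{A\setminus\{i\}}(g)]\bigr|<1 .
\]
For each of the $N$ nodes with pattern $S_0\cup\{i,j\}$, the variable $\xi$ contains only the symbols $X_{A\setminus\{i\}}$. Independence of the nodes gives $\mathbb E\,|\mathbb E[\varphi(\sigma)\mid\xi]|\le\theta^N$. By Fourier inversion, the conditional law of $\sigma$ given $\xi$ is within expected total variation $o(1)$ of a $\Gamma_A$-invariant law. Entropy is uniformly continuous on the distributions over $V$. Hence $H(\sigma\mid\xi,\bar\sigma)=\log|\Gamma_A|-o(1)$, which proves~\eqref{eq:mix}. The error does not depend on the strategy.

\emph{The helper cost.} Put $z(A)=H(v_A\mid\sigma)$. By subadditivity,
\[
z(\Omega)+\log|\Gamma_A|=H(v_\Omega\mid\bar\sigma)\le H(v_A\mid\bar\sigma)+\sum_{j\in\Omega\setminus A}\bigl(H(v_{Aj}\mid\bar\sigma)-H(v_A\mid\bar\sigma)\bigr).
\]
By~\eqref{eq:mix}, replacing $\bar\sigma$ by $\sigma$ on the right changes it by $o(1)$. Let $z_t$ be the average of $z(A)$ over $S_0$ and over $t$-sets $A\subseteq\Omega$. Put $d_t=(z_m-z_t)/(m-t)\ge0$ for $t<m$. For $0\le t\le k$ we obtain
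\[
q_t\le z_t+(m-t)(z_{t+1}-z_t)-z_m+o(1)=(m-t)(m-t-1)(d_t-d_{t+1})+o(1).
\]
Divide by $(m-t)(m-t-1)$ and sum over $t$. This gives
\[
\frac{z_m}{m}=d_0\ge\sum_{t=0}^k\frac{q_t}{(m-t)(m-t-1)}-o(1)=\sum_i\pi_i\Bigl(\frac1{k+1-i}-\frac1m\Bigr)-o(1).
\]
Finally, $1+z(\Omega)=H(v_\Omega)\le\sum_{j\in\Omega}\log|\mathcal W_j|$, and the right side averages to $mw_N/n$. Thus $w_N\ge\sum_i\pi_in/(k+1-i)-o(1)$. Letting $N\to\infty$ in~\eqref{eq:limit} completes the proof.

\end{document}
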